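# Jacobi–Davidson with preconditioned conjugate gradients at a multiple eigenvalue: negative curvature, cubic convergence and multiplicity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the smallest eigenvalue of a real symmetric matrix is multiple, the Jacobi–Davidson correction equation with Rayleigh quotient shift is indefinite, however small the (nonzero) current error. We determine when inner preconditioned conjugate gradient iterations notice this. The analysis is local and assumes exact arithmetic.

Let $\sigma$ be the suitably scaled error in the Rayleigh quotient. A cubically accurate iterate is available once the definite part of the inner problem has been solved to relative accuracy $\sigma$. The $j$th direction of nonpositive curvature requires an accuracy of order $\sigma^{j+1/2}$, and under a nondegeneracy condition it appears at that level. For almost every preconditioner, a complete inner run reveals the multiplicity and approximates the whole eigenspace.

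We also give a stopping rule that yields local cubic convergence for every symmetric positive definite preconditioner, with error and work bounds independent of the multiplicity.

KEY WORDS: multiple eigenvalue; Jacobi–Davidson; conjugate gradients; preconditioning; negative curvature

## 1. INTRODUCTION

We consider the computation of the smallest eigenvalue $\lambda_1$ of a real symmetric matrix $A$ by the simplified (single vector) Jacobi–Davidson (JD) method [1, 2]. Let $u$ be a unit vector, $\theta=(u,Au)$ and $r=Au-\theta u$. The method replaces $u$ by $(u+t)/\|u+t\|$, where $t$ approximately solves

$$
(I-uu^T)(A-\theta I)(I-uu^T)\,t=-r,\qquad t\perp u. \tag{1}
$$

Notay [1] showed that (1) is positive definite when $\theta$ is closer to $\lambda_1$ than to $\lambda_2$. His JDCG algorithm therefore solves it by preconditioned conjugate gradients (CG).

The hypothesis cannot hold if $\lambda_1$ is multiple, so JDCG has an emergency exit for the case where a search direction has curvature $\alpha_k\le0$. Notay expected this to happen only late in the inner iterations, without loss of outer progress. He also reported that the exit was never taken, although his test problem has several double eigenvalues.

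This raises a question: *do the numbers $\alpha_k$, which we call pivots, detect the multiplicity, and if so, when?* Without preconditioning they do not, since the Krylov space of $A$ generated by $u$ meets the eigenspace in a single line. A general preconditioner removes this obstruction.

Let $p\geq2$ be the multiplicity, and let $\theta$ be closer to $\lambda_1$ than to the next distinct eigenvalue. The parameter $\sigma$ is $\theta-\lambda_1$, scaled as in (4) below. We measure inner progress by the relative error $\xi_k$ of $k$ CG steps on the positive definite part of the preconditioned equation. We prove the following.

- **Nonpositive pivots are the rule.** Unless the preconditioner acts as a scalar on the eigenspace, a complete inner run meets one for almost every $u$. For almost every preconditioner, exactly $p-1$ pivots are negative. Their search directions, together with $u$, approximate the whole eigenspace (Theorem 3.3).
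- **They come late, at predictable levels.** For small $\sigma$, the $j$th one requires an accuracy of order $\sigma^{j+1/2}$. Under a nondegeneracy condition, and barring breakdown, this accuracy also suffices (Theorem 3.1).
- **The outer error turns around first.** For small $\sigma$, the outer error is reduced by a factor $O(\sigma)$, which is a cubic step, as soon as $\xi_k\le\sigma$. In the nondegenerate case with gradual CG convergence it then grows again, and the iterate at the first nonpositive pivot is at best quadratically accurate (Theorem 4.2).
- **The turn can be caught.** For small $\sigma$ and gradual CG convergence, JDCG never takes its emergency exit (Theorem 5.1). Without gradual convergence, it can take that exit and lose almost all progress (Section 6.2). A modified rule gives local cubic convergence with neither a gradualness nor a nondegeneracy assumption (Theorem 5.2).

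Let us mention related work. The link between inner accuracy and outer convergence is developed in [3, 4], and Newton-like methods at semi-simple eigenvalues are analysed in [5]. Our concern is whether CG can deliver the required accuracy before it meets negative curvature. Block methods such as [6] avoid the issue by treating all copies of the eigenvalue together.

The closest work is by Rebjock and Boumal [7]. For general objective functions with non-isolated minima, they prove that trust regions with unpreconditioned truncated CG attain any prescribed order below two. We borrow their idea of comparing CG with CG on the definite part of the problem. For the eigenproblem we obtain order three with arbitrary preconditioning, together with two-sided estimates and the later pivots.

Convergence followed by divergence is familiar from CG on slightly inconsistent singular systems [8], as is the delayed separation of close eigenvalues by Ritz values [9]. Single vector Krylov methods can also be made to see a multiple eigenvalue by perturbing the matrix [10]. Here $A$ is left unchanged.

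Section 2 describes the preconditioned correction equation. Section 3 locates and counts the nonpositive pivots, and Section 4 follows the outer error. Stopping rules are discussed in Section 5, and Section 6 contains two analytic examples.

### 1.1. Notation

The matrix $A$ is $n\times n$. Its smallest eigenvalue has eigenspace $E$ of dimension $p$, with $2\le p<n$. We put $\gamma=\lambda_{p+1}-\lambda_1$ and $\delta=\theta-\lambda_1$, and we assume throughout that

$$0<\delta<\gamma/2 .$$

We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant factor, and $a\asymp b$ if also $b\lesssim a$. These constants are absolute unless stated otherwise.

## 2. THE PRECONDITIONED CORRECTION EQUATION

Let $\tau<\lambda_1$, and let $K$ be a symmetric positive definite preconditioner for $A-\tau I$. Let $B$ and $M$ be the compressions of $A-\theta I$ and $K$ to $u^\perp$. The operator $C=M^{-1}B$ is self-adjoint for the inner product with norm $\|v\|_M=(v,Mv)^{1/2}$.

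Starting from $t_0=0$, $g_0=-r$ and $d_0=w_0$, CG computes

$$
\begin{aligned}
&w_k=M^{-1}g_k,\qquad \rho_k=(g_k,w_k),\qquad d_k=w_k+\frac{\rho_k}{\rho_{k-1}}d_{k-1},\\
&\alpha_k=(d_k,Bd_k),\qquad t_{k+1}=t_k+\frac{\rho_k}{\alpha_k}d_k,\qquad g_{k+1}=g_k-\frac{\rho_k}{\alpha_k}Bd_k .
\end{aligned}
$$

A *complete run* continues through negative pivots until $g_k=0$ or $\alpha_k=0$. We use the following standard facts [11].

- The vectors $d_0,\dots,d_k$ form a $B$-conjugate basis of $\mathcal K_{k+1}=\{q(C)w_0:\deg q\le k\}$. Hence the signs of the pivots give the inertia of $B$ on this space.
- One has $w_k=R_k(C)w_0$, where $R_k$ has degree $k$ and $R_k(0)=1$. This vector is $M$-orthogonal to $\mathcal K_k$.
- The zeros of $R_k$ are Ritz values of $C$. They are positive if $\alpha_0,\dots,\alpha_{k-1}>0$.

Let $\theta_k$ and $r_k$ be the Rayleigh quotient and the residual norm of $(u+t_k)/\|u+t_k\|$. Put $\beta_k=(r,t_k)=-\sum_{i<k}\rho_i^2/\alpha_i$. Theorem 4.1 of [1] and its proof give

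$$
\theta_k=\theta+\frac{\beta_k}{1+\|t_k\|^2},\qquad
r_k^2=\frac{\|g_k\|^2}{1+\|t_k\|^2}+\left(\frac{\beta_k\|t_k\|}{1+\|t_k\|^2}\right)^2 . \tag{2}
$$

We measure outer progress by

$$
f_k=\left(\frac{\theta_k-\lambda_1}{\delta}\right)^{1/2}=\frac{|u+t_k|}{(1+\|t_k\|^2)^{1/2}},
\qquad\text{where}\quad |v|^2=\frac{(v,(A-\lambda_1I)v)}{\delta}. \tag{3}
$$

Let $\kappa_0$ be the spectral condition number of $K^{-1}(A-\tau I)$, and define

$$
\kappa=\kappa_0\left(1+\frac{\theta-\tau}{\gamma-2\delta}\right),\qquad \sigma=\frac{\kappa\,\delta}{\lambda_1-\tau}. \tag{4}
$$

Thus $\kappa$ is the condition number bound of [1], with $\lambda_2$ replaced by $\lambda_{p+1}$. A step with $f_k=O(\sigma)$ is cubic, whereas $f_k\asymp\sqrt\sigma$ is only quadratic.

Scaling $K$ changes neither the iterates nor the signs of the pivots. We may therefore assume that

$$
\kappa^{-1}(A-\tau I)\le K\le\kappa_0\kappa^{-1}(A-\tau I). \tag{5}
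$$

**Lemma 2.1.** *The operator $C$ has $p-1$ eigenvalues in $[-\sigma,-\sigma/\kappa_0]$ and $n-p$ eigenvalues in $[1,\kappa]$. Let $\mathcal N$ and $\mathcal P$ be the corresponding invariant subspaces, and let $\hat t=B^{-1}g_0$. Then*

$$
\delta\|v\|^2\le\sigma\|v\|_M^2\qquad(v\perp u), \tag{6}
$$

$$
\delta\le(\hat t,B\hat t)\le(1+\sigma)\delta,\qquad \|\hat t\|_M^2\le(1+\sigma)\delta,\qquad |u+\hat t|\le\sigma, \tag{7}
$$

$$
\begin{aligned}
(v,Bv)\le\delta|v|^2&\le(1+\sigma)(v,Bv)&&(v\in\mathcal P),\\
\delta|v|^2&\le(1+\sigma)\|Cv\|_M^2&&(v\in\mathcal N).
\end{aligned} \tag{8}
$$

*Proof.* Let $F=E\cap u^\perp$ and $W=u^\perp\cap F^\perp$. Since $\delta<\gamma$, the vector $u$ is not orthogonal to $E$, so $\dim F=p-1$. Both spaces are invariant under $B$. Moreover $r\in W$, and $B=-\delta I$ on $F$.

Lemma 3.1 of [1] states that, for a symmetric matrix, the Rayleigh quotients of two orthogonal vectors add up to at least the sum of the two smallest eigenvalues. Applied to $A$ on $F^\perp$, it gives $B\ge(\gamma-2\delta)I$ on $W$.

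Now (5) yields (6) and the following inequalities between quadratic forms:

$$
-\sigma M\le B\le\kappa M\ \text{ on }u^\perp,\qquad M\le B\ \text{ on }W,\qquad B\le-(\sigma/\kappa_0)M\ \text{ on }F .
$$

The eigenvalue bounds follow from the Courant–Fischer theorem. We also obtain $\delta I\le\sigma B$ on $W$ and on $\mathcal P$.

Let $u+t_*$, with $t_*\perp u$, be a multiple of the orthogonal projection of $u$ onto $E$. Then $t_*\in W$, $(B+\delta I)t_*=g_0$ and $(g_0,t_*)=\delta$. On $W$ one has $M\le B\le B+\delta I\le(1+\sigma)B$, which gives the first two claims of (7). Furthermore $\hat t-t_*=\delta B^{-1}t_*$, whence

$$|u+\hat t|=|\hat t-t_*|\le\sigma|t_*|=\sigma .$$

For $v\perp u$ one has $\delta|v|^2=(v,Bv)+\delta\|v\|^2$. This proves (8) on $\mathcal P$.

For $v\in\mathcal N$, let $v_W$ be its orthogonal projection onto $W$. Then $(v_W,Bv_W)=(v_W,MCv)\le\|v_W\|_M\|Cv\|_M$. Since $M\le B$ on $W$, it follows that

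$$
\|v_W\|_M^2\le(v_W,Bv_W)\le\|Cv\|_M^2\le\sigma^2\|v\|_M^2 . \tag{9}
$$

As $|v|=|v_W|$, this proves (8) on $\mathcal N$. ∎

### 2.1. The definite part

Define a finitely supported measure $\mu$ by $\int q\,d\mu=(w_0,Mq(C)w_0)/\delta$. Let $\mu_1$ be its part on $[1,\kappa]$, and let $\mu_0$ be the rest. Put

$$
\omega^2=\int d\mu_0,\qquad \xi_k^2=\min_{\deg q\le k,\ q(0)=1}\int q(x)^2\,x^{-1}d\mu_1 .
$$

Thus $\sqrt\delta\,\xi_k$ is the energy norm error of CG on the system restricted to $\mathcal P$.

The minimum is attained by the CG polynomial $P_k$ of that system, which we keep fixed after termination. Its zeros lie in $[1,\kappa]$, and $\int P_kq\,d\mu_1=0$ whenever $\deg q<k$. In particular,

$$P_k\ge1\ \text{ on }[-\sigma,0],\qquad |P_k|\le(1+\sigma)^k\ \text{ on }[-\sigma,\sigma].$$

From $w_0=C\hat t$, (7) and the usual CG estimates, we get

$$
\omega\le\sigma\sqrt{1+\sigma},\qquad 1\le\xi_0\le1+\sigma,\qquad
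\xi_{k+1}\le\frac{\kappa-1}{\kappa+1}\xi_k,\qquad \xi_k\le2\xi_0e^{-2k/\sqrt\kappa}. \tag{10}
$$

For $\sigma\le1$ it follows that $\delta\le\rho_0\lesssim\kappa\delta$.

**Lemma 2.2.** *If $\deg q\le k$, then*

$$
\xi_k\max_{|y|\le\sigma}|q(y)|\le(1+\sigma)^k\left(\int q^2x^{-1}d\mu_1\right)^{1/2}.
$$

*Proof.* We may assume $\xi_k>0$. Then $x^{-1}d\mu_1$ has orthonormal polynomials $\pi_0,\dots,\pi_k$, and $\xi_k^{-2}=\sum_i\pi_i(0)^2$. Their zeros lie in $[1,\kappa]$, so $|\pi_i(y)|\le(1+\sigma)^k|\pi_i(0)|$. Expand $q$ in this basis and apply the Cauchy–Schwarz inequality. ∎

## 3. LOCATION AND NUMBER OF THE NONPOSITIVE PIVOTS

Let $\|q\|_1$ be the sum of the moduli of the coefficients of $q$. To measure how well the right-hand side excites the negative eigenvalues, define

$$
\chi_j^2=\min_{\deg q<j,\ \|q\|_1=1}\ \sigma^{-3}\int|x|\,q(x/\sigma)^2\,d\mu_0 .
$$

Note that $\chi_1\sigma\le\omega$. By *nondegenerate* we mean that the relevant $\chi_j$ is bounded away from zero.

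**Theorem 3.1.** *Let $\sigma\le1$, $j\ge1$, $l\ge0$ and $k=l+j-1$.*

*(a) If at least $j$ of the pivots $\alpha_0,\dots,\alpha_k$ are nonpositive, then*

$$
\xi_l\le(1+\sigma)^l\,\omega\,\sigma^{j-1/2}\le(1+\sigma)^{l+1/2}\sigma^{j+1/2}.
$$

*(b) If*

$$
\xi_l<\chi_j\,\kappa^{-j}\sigma^{j+1/2},
$$

*then, among the pivots of index at most $k$, either one vanishes or at least $j$ are negative.*

*Proof.* The curvature of the vector $h(C)w_0$ is $\delta\int xh^2d\mu$.

(a) By conjugacy, this form is nonpositive on a $j$-dimensional space of polynomials of degree at most $k$. That space contains a nonzero $h=x^{j-1}q$ with $\deg q\le l$. Therefore

$$
\int q^2x^{-1}d\mu_1\le\int x^{2j-1}q^2d\mu_1\le\int|x|^{2j-1}q^2d\mu_0\le\sigma^{2j-1}\omega^2\max_{|y|\le\sigma}q(y)^2 .
$$

Lemma 2.2 and (10) give the result.

(b) Let $h(x)=P_l(x)\,q(x/\sigma)$ with $\deg q<j$ and $\|q\|_1=1$. On $[1,\kappa]$ one has $|q(x/\sigma)|\le(\kappa/\sigma)^{j-1}$. Hence

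$$
\int xh^2d\mu\le\kappa^2(\kappa/\sigma)^{2j-2}\xi_l^2-\sigma^3\chi_j^2<0 .
$$

So $B$ is negative definite on a $j$-dimensional subspace of $\mathcal K_{k+1}$. ∎

If $\chi_j>0$ and there is no breakdown, (10) shows that the $j$th negative pivot has index at most

$$j+\tfrac12\sqrt\kappa\,\log\frac{4\kappa^j}{\chi_j\sigma^{j+1/2}} .$$

For fixed $j$, bounded $\kappa$ and nondegenerate data, the factor $(1+\sigma)^l$ in (a) therefore tends to one as $\sigma\to0$. The two thresholds then agree up to a constant. The next result identifies when this situation occurs.

**Proposition 3.2.** *Fix $A$, $K$ and unit vectors $u_1\in E$, $y\perp E$. Let $u=\cos\varphi\,u_1+\sin\varphi\,y$. Let $\Pi_F$ be the orthogonal projector onto $F=E\cap u_1^\perp$, and let $K_F$ be the compression of $K$ to $F$. If the Krylov space of $K_F$ generated by $\Pi_FKy$ has dimension at least $j$, then $\chi_j$ has a positive limit as $\varphi\downarrow0$.*

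*Proof.* The scaling factor in (5) and the ratio $\sigma/\delta$ have positive limits. Since $t_*=u_1/\cos\varphi-u$ and $\|\hat t-t_*\|\le\sigma\|t_*\|$, the vector $\hat t/\sqrt\delta$ tends to a nonzero multiple of $y$.

By (9), $\mathcal N$ tends to $F$, and on $\mathcal N$

$$(v,Bv)=-\delta\|\Pi_Fv\|^2+O(\sigma^2)\|v\|_M^2 .$$

Hence the restriction $T$ of $C/\sigma$ to $\mathcal N$ tends to a negative multiple of $K_F^{-1}$. The $M$-orthogonal projection $z$ of $\hat t/\sqrt\delta$ onto $\mathcal N$ tends to a nonzero multiple of $K_F^{-1}\Pi_FKy$.

The form that defines $\chi_j^2$ equals $\|(-T)^{3/2}q(T)z\|_M^2$. By hypothesis, its limit is positive definite on polynomials of degree less than $j$. ∎

**Theorem 3.3.** *Consider complete runs, with $0<\delta<\gamma/2$.*

*(a) For every $u$ and almost every $K$, no pivot vanishes and exactly $p-1$ pivots are negative. The corresponding directions and $u$ span a $p$-dimensional space on which the Rayleigh quotient is at most $\lambda_1+2\delta$.*

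*(b) Fix $K$. If $E$ lies in an eigenspace of $K$, then all pivots are positive for every $u$. Otherwise a nonpositive pivot occurs for almost every $u$.*

*Proof.* (a) Put $H=M^{-1}$. The Gram matrix of $B$ on the Krylov sequence has entries $g_0^TH(BH)^{i+j+1}g_0$, for $0\le i,j\le n-2$. Its leading principal minors are polynomials in $H$. If none vanishes, the run has $n-1$ nonzero pivots, and exactly $p-1$ are negative by Sylvester's law. It remains to see that no minor vanishes identically.

Let $J$ be the identity on $W$ and multiplication by $\sqrt{-1}$ on $F$. Then $Jg_0=g_0$ and $B=JB_+J$, with $B_+$ real and positive definite. The minors for $(B,H)$ equal those for $(B_+,JHJ)$, and $H\mapsto JHJ$ is a bijection of the complex symmetric matrices.

It thus suffices to treat $B_+$, which we may take to be $I$ after a real congruence. Choose $H$ positive definite, with distinct eigenvalues and no eigenvector orthogonal to $g_0$. All minors are then positive.

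Finally, $B\le0$ on the span of the directions with negative pivots. For $d$ in this span we thus have $|d|\le\|d\|$. Since $|u|=1$ and $d\perp u$, it follows that $|cu+d|\le\sqrt2\,\|cu+d\|$ for every real $c$.

(b) If $E$ lies in an eigenspace of $K$, then $W$ is invariant under $M$ and $B$. The run stays in $W$, where $B$ is positive definite.

Otherwise it suffices to prove that $\omega>0$ almost everywhere, because the full Krylov space then contains a nonzero vector of $\mathcal N$.

The set of unit vectors with $0\le\delta<\gamma/2$ is open in the sphere. It is connected, since it retracts onto the unit sphere of $E$ and $p\ge2$. On this set, the $p-1$ smallest eigenvalues of $C$ are separated from the others. For a fixed scaling of $K$, the squared $M$-norm of the corresponding component of $w_0$ is therefore real analytic in $u$. So one vector $u$ with $\omega>0$ is enough.

If $KE\not\subset E$, choose $v\in E$ and $y\perp E$ with $(v,Ky)\ne0$, and take $u_1\in E$ orthogonal to $v$. Proposition 3.2 applies with $j=1$.

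If $KE=E$, choose $u_1\in E$ that is not an eigenvector of $K$, and any unit $y\perp E$. Suppose that $\omega=0$ for all small $\varphi$. Let $v\in\mathcal N$ be an eigenvector of $C$, with eigenvalue $-s$. Then $(r,v)=0$, so

$$(A-\theta I+sK)v=cu\qquad\text{with}\quad c=s(u,Kv).$$

The component of $v$ in $E^\perp$ is $c\sin\varphi\,(A-\theta I+sK)^{-1}y$, the inverse being taken on $E^\perp$. Consequently

$$
0=(r,v)=(u,(A-\lambda_1I)v)=c\sin^2\varphi\,(1+o(1)).
$$

Thus $Ku\perp\mathcal N$ for small $\varphi$, and in the limit $Ku_1\perp F$. This makes $u_1$ an eigenvector of $K$, a contradiction. ∎

## 4. THE OUTER ERROR DURING THE INNER ITERATIONS

Write $R_k=P_k+xq_k$ with $\deg q_k<k$, and set

$$
X_k^2=\int xq_k^2\,d\mu_1,\qquad S_k^2=\int R_k^2\,x^{-1}d\mu_1=\xi_k^2+X_k^2 .
$$

The last equality follows from the orthogonality of $P_k$. The next lemma, like Lemma 2.2, uses only that the spectrum of $C$ lies in $[-\sigma,\sigma]\cup[1,\kappa]$.

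**Lemma 4.1.** *Let $\sigma\le1/2$, $1\le k\le1/\sigma$ and $\xi_{k-1}>5\omega\sqrt\sigma$. Then $\alpha_0,\dots,\alpha_{k-1}>0$, and*

$$
X_k\le\frac{15\,\omega^2}{\xi_{k-1}},\qquad \max_{|y|\le\sigma}|R_k(y)|\le5,\qquad S_k^2\le\frac{\rho_k}{\delta}\le\kappa S_k^2+25\omega^2 .
$$

*Proof.* We have $(1+\sigma)^k<3$. Let $q\ne0$ have degree less than $k$, and put $X^2=\int xq^2d\mu_1$. Lemma 2.2 gives $|q|\le3X/\xi_{k-1}$ on $[-\sigma,\sigma]$. Hence $X>0$ and

$$\int|x|q^2d\mu_0\le\tfrac9{25}X^2 .$$

So $\mathcal K_k$ has dimension $k$, and $B$ is positive definite on it.

Next, $\int R_kq_k\,d\mu=0$ and $\int P_kq_k\,d\mu_1=0$. Therefore

$$
X_k^2=-\int P_kq_k\,d\mu_0-\int xq_k^2\,d\mu_0\le\frac{9\omega^2X_k}{\xi_{k-1}}+\frac9{25}X_k^2 ,
$$

which gives the bound on $X_k$. On $[-\sigma,\sigma]$ it follows that $|R_k|\le3+45\sigma\omega^2/\xi_{k-1}^2<5$. Finally, $\rho_k/\delta=\int R_k^2d\mu$. ∎

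**Theorem 4.2.** *Let $\sigma\le1/2$ and $1\le k\le1/\sigma$.*

*(a) If $\xi_{k-1}>5\omega\sqrt\sigma$, then $\alpha_0,\dots,\alpha_{k-1}>0$, $\|t_k\|^2\lesssim\sigma$, and*

$$
f_k=\sqrt{\xi_k^2+X_k^2}+O(\sigma),\qquad \frac{\omega^2}{\kappa\,\xi_{k-1}}\le X_k\le\frac{15\,\omega^2}{\xi_{k-1}} . \tag{11}
$$

*(b) Assume that $\sigma\le\kappa^{-2}$, $\omega>0$ and $\alpha_0,\dots,\alpha_{k-1}>0$. Then $\xi_{k-1}>0$. If $Y=\omega^2/(\kappa\xi_{k-1})$ satisfies $Y\ge18\kappa\sigma$, then*

$$
f_k\ge\frac{Y}{20+2Y}.
$$

*Proof.* In both cases the zeros of $R_k$ are positive. On $[-\sigma,-\sigma/\kappa_0]$ we therefore have

$$1\le R_{\min}:=R_k(-\sigma/\kappa_0)\le R_k\le R_{\max}:=R_k(-\sigma).$$

From $\int R_kP_{k-1}d\mu=0$ and $\int P_kP_{k-1}d\mu_1=0$, we obtain

$$
R_{\min}\,\omega^2\le\int R_kP_{k-1}d\mu_0=-\int xq_kP_{k-1}d\mu_1\le\kappa\,\xi_{k-1}X_k . \tag{12}
$$

Now $u+t_k=(u+\hat t)-R_k(C)\hat t$. Split the last vector into its components in $\mathcal P$ and $\mathcal N$. By (8) and (10), their seminorms are respectively between $S_k$ and $(1+\sigma)S_k$, and at most $2\sigma R_{\max}$. Their $M$-norms are at most $\sqrt\delta\,S_k$ and $\sqrt{2\delta}\,R_{\max}$. With (6) and (7), this gives

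$$
\begin{gathered}
S_k-3\sigma R_{\max}\le|u+t_k|\le(1+\sigma)S_k+3\sigma R_{\max},\\
\|t_k\|\le\sqrt\sigma\,(S_k+3R_{\max}).
\end{gathered} \tag{13}
$$

(a) Lemma 4.1 gives $R_{\max}\le5$ and $S_k\le\xi_0+3\omega/\sqrt\sigma\lesssim1$. The claims follow from that lemma, (3), (12) and (13).

(b) Inequality (12) shows that $\xi_{k-1}>0$ and $S_k\ge R_{\min}Y\ge Y$.

The polynomial $R_k$ has at most one zero in $(0,1)$. Indeed, $R_k=(x-a)(x-b)q$ with $a,b\in(0,1)$ would give $\int R_kq\,d\mu>0$. Hence

$$R_{\max}\le\kappa_0(1+\sigma)^kR_{\min}\le3\kappa S_k/Y .$$

Since $Y\ge18\kappa\sigma$ and $\kappa\sqrt\sigma\le1$, (13) now yields $|u+t_k|\ge S_k/2$ and $1+\|t_k\|\le S_k(1+10/Y)$. Insert these bounds in (3). ∎

To interpret the theorem, suppose that $\kappa$ is bounded, that $\omega\asymp\sigma$, and that convergence is gradual, in the sense that $\xi_k\asymp\xi_{k-1}$. Up to $O(\sigma)$, the outer error $f_k$ then behaves like

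$$\xi_k+\sigma^2/\xi_k .$$

It reaches the cubic level at $\xi_k\asymp\sigma$ and then rises. At the first nonpositive pivot one has $\xi_k\asymp\sigma^{3/2}$, and (b) gives $f_k\gtrsim\sqrt\sigma$. Under geometric convergence, the best iterates thus lie two thirds of the way to that pivot.

### 4.1. Nearly multiple eigenvalues

The reduction of the inner residual by a factor of order $\sigma$ survives a small splitting of the eigenvalue.

**Proposition 4.3.** *There is an absolute constant $c>0$ with the following property. Let $\kappa^2\sigma\le c$, and let $\tilde A$ be symmetric with $\|\tilde A-A\|\le\delta\sqrt\sigma$. Apply CG, with the same $u$ and $K$, to the correction equation of $\tilde A$. Then, for some $k$, one has $\tilde\alpha_0,\dots,\tilde\alpha_{k-1}>0$ and $\tilde\rho_k\lesssim\kappa\sigma^2\tilde\rho_0$.*

*Proof.* By (6), $\|\tilde C-C\|_M\le2\sigma^{3/2}$ and $\|\tilde w_0-w_0\|_M\le\sigma\sqrt\delta$. Hence the spectrum of $\tilde C$ lies in $[-2\sigma,2\sigma]\cup[\frac12,2\kappa]$, and $\delta\lesssim\tilde\rho_0\lesssim\kappa\delta$. Also $\|\tilde w_0-\tilde C\hat t\|_M\lesssim\sigma\sqrt\delta$, so that $\tilde\omega\lesssim\sigma$.

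Replace $M$ by $M/2$. Lemma 4.1 then applies with $4\sigma$ and $4\kappa$ in place of $\sigma$ and $\kappa$. Use it at the first $k$ with $\tilde\xi_k\le\sigma$. For small $c$, the bounds on $\tilde\rho_0$ and the Chebyshev estimate give $1\le k\le1/(4\sigma)$. ∎

## 5. STOPPING THE INNER ITERATIONS

### 5.1. The tests of JDCG

Algorithm 5.1 of [1] has a parameter $a\in(0,1)$. At step $k$ it applies the following tests, in this order.

1. Return $t_k$ if $r_k$ meets the outer tolerance.
2. Provided that $\|g_k\|\le\|g_0\|/2$, return $t_{k-1}$ if $r_k\ge r_{k-1}$, and otherwise return $t_k$ if $r_k/r_{k-1}>(\|g_k\|/\|g_{k-1}\|)^a$.
3. Return $t_k$ if $\alpha_k\le0$.

**Theorem 5.1.** *Let $a,\vartheta\in(0,1)$ and $\Gamma\ge1$. There is $\sigma_0>0$, depending only on these numbers, with the following property. Suppose that $\sigma\le\sigma_0$, that $\kappa$ and the condition number of $A-\tau I$ are at most $\Gamma$, and that*

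$$
\xi_k\ge\vartheta\,\xi_{k-1}\qquad\text{whenever }\xi_{k-1}>\sigma^{5/4}. \tag{14}
$$

*Then the inner iterations end by test 1 or 2, before any nonpositive pivot is met.*

*Proof.* In this proof, constants depend on $a$, $\vartheta$ and $\Gamma$. Scale $A$ and $\tau$ so that $\lambda_1-\tau=1$. Then $\delta\asymp\sigma$, $\|g_k\|^2\asymp\rho_k$ and $\|r\|^2\asymp\delta$.

Let $k(s)$ be the first index with $\xi_k\le\sigma^s$. By (14), $\xi_{k(s)}\asymp\sigma^s$ for $1\le s\le5/4$. For small $\sigma$, Lemma 4.1 and Theorem 4.2(a) apply up to $k(5/4)$. In particular, all earlier pivots are positive.

Let $k(1)\le k\le k(5/4)$. Then $f_k\lesssim\sigma^{3/4}$, so $|\beta_k|\asymp\delta$ by (2). Also $|\beta_k|/\|r\|\le\|t_k\|\lesssim\sqrt\sigma$. Using $2\omega\le\xi_k+\omega^2/\xi_k$, we find

$$
G_k:=\frac{\|g_k\|}{\|g_0\|}\asymp\xi_k+\frac{\omega^2}{\xi_k},\qquad \frac{r_k}{r_0}\asymp G_k+\sigma .
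$$

In particular $G_k\le1/2$, so test 2 is active in this range.

Suppose that no exit occurs at or before test 2 of step $k(5/4)$. Then $r_k$ decreases over the range, so $G_{k(5/4)}\lesssim\sigma$. This forces $\omega\lesssim\sigma^{9/8}$, and hence $G_{k(9/8)}\lesssim\sigma^{9/8}$. Multiplying the inequalities that express the failure of the ratio test, we get

$$
1\lesssim\frac{r_{k(9/8)}}{r_{k(1)}}\le\left(\frac{G_{k(9/8)}}{G_{k(1)}}\right)^a\lesssim\sigma^{a/8}.
$$

This is impossible for small $\sigma$. ∎

### 5.2. A rule with cubic convergence

The following rule uses only the target $\tau$ and quantities that JDCG already computes. An increase of the Rayleigh quotient is also among the exit tests of Stathopoulos [12].

**Algorithm 5.1.** Return $t_k$ at the first $k$ for which one of the following holds, tested in this order:

- (i) $\rho_k\le\rho_0\,\big((\theta-\theta_k)/(\theta-\tau)\big)^2$;
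- (ii) $\alpha_k\le0$;
- (iii) $\theta_{k+1}\ge\theta_k$.

**Theorem 5.2.** *There are absolute constants $c>0$ and $c'\ge1$ such that, if $\kappa^2\sigma\le c$, the index returned by Algorithm 5.1 satisfies*

$$
\theta_k-\lambda_1\le c'\kappa^4\,\frac{(\theta-\lambda_1)^3}{(\lambda_1-\tau)^2},\qquad
k\le\frac{\sqrt\kappa}{2}\log\frac{c'\kappa^5}{\sigma}. \tag{15}
$$

*The outer iterates converge to a unit vector of $E$. For $0<\varepsilon<\delta$, an eigenvalue error at most $\varepsilon$ is reached with*

$$O\Big(\sqrt\kappa\,\log\frac{\lambda_1-\tau}{\varepsilon}\Big)$$

*applications of $A$ and $K^{-1}$, where $\kappa$ is the initial value of (4).*

*Proof.* Put $\zeta=\sigma/(64\kappa^{3/2})$. Let $k_0\le k_1\le k_2$ be the first indices at which $\xi_k$ is at most $\sigma$, $\zeta$ and $c_1\sigma\kappa^{-5}$, respectively. The absolute constant $c_1\le1/64$ is fixed below, and $c$ is chosen after it. By (10), $k_2$ obeys the second bound of (15), and $k_2+1\le1/\sigma$.

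*Accuracy.* By Theorem 4.2(a) and (10), the pivots of index less than $k_0$ are positive, and

$$
f_k=\xi_k+O(\sigma)\qquad(0\le k\le k_0). \tag{16}
$$

There are three possibilities for the returned index $k$.

- If $k\ge k_0$, the earlier failures of (iii) give $f_k\le f_{k_0}\lesssim\sigma$.
- If $k<k_0$ and (i) holds, then $\xi_k^2\le\rho_k/\delta\le(\rho_0/\delta)(\sigma/\kappa)^2\lesssim\sigma^2$.
- If $k<k_0$ and (iii) holds, then $\xi_k-\xi_{k+1}\lesssim\sigma$ by (16). Hence $\xi_k\lesssim\kappa\sigma$ by (10).

In every case $f_k\lesssim\kappa\sigma$, which is the first bound of (15).

*Number of steps.* We show that $k\le k_2$. Suppose first that $\omega\le\zeta$. Lemma 4.1 and Theorem 4.2(a) apply at $k_1$. They give $f_{k_1}\lesssim\sigma$ and

$$
\frac{\rho_{k_1}}{\rho_0}\le251\,\kappa\zeta^2\le\frac{\sigma^2}{16\kappa^2}.
$$

For small $c$ we have $\theta-\theta_{k_1}\ge\delta/2$ and $\theta-\tau\le2(\lambda_1-\tau)$. Thus (i) holds at $k_1$.

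Suppose next that $\omega>\zeta$ and that no index up to $k_2$ is returned. Then $\alpha_0,\dots,\alpha_{k_2}>0$, and $f_{k_2+1}<f_{k_0}\lesssim\sigma$ with a constant independent of $c_1$. On the other hand, at index $k_2+1$ one has

$$Y\ge\frac{\kappa\sigma}{4096\,c_1}.$$

For small $c_1$ and $c$, Theorem 4.2(b) gives $f_{k_2+1}\ge\sigma/(22\cdot4096\,c_1)$. This is a contradiction when $c_1$ is small enough.

*Outer iterations.* Both $\kappa$ and $\sigma$ decrease when $\delta$ decreases, so the hypothesis persists. By (15), the number $s=\sqrt{c'}\,\kappa\sigma$, which is at most $1/2$ for small $c$, is replaced at each step by at most $s^3$.

Since $\kappa^2\sigma\le c$, a step costs $O(\sqrt\kappa\log(1/s))$ applications. These logarithms grow at least geometrically, and $s\ge\varepsilon/(\lambda_1-\tau)$ as long as $\delta>\varepsilon$. This gives the total cost.

Finally, in all sufficiently late steps one has $\xi_{k-1}>c_1\sigma\kappa^{-5}>5\omega\sqrt\sigma$. Then $\|t_k\|\lesssim\sqrt\sigma$, so the corrections are summable and the vectors converge. ∎

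As $\sigma\to0$, the leading term of the step count in (15) is $\frac12\sqrt\kappa\log(1/\sigma)$. This is also what (10) gives for a cubic step at a simple eigenvalue. We have not tried to optimize the other powers of $\kappa$.

## 6. EXAMPLES

### 6.1. The exponents are attained

Fix $p$, on which constants may now depend. Take $\delta$ small and $m\ge2p\log(1/\delta)$. On $\mathbb R^{p-1}\oplus\mathbb R^m$, let $D=(-\delta D_0)\oplus D_1$. Here $D_0$ is a fixed diagonal matrix with distinct entries in $[1,2]$, and $D_1$ is diagonal with the $m$ Chebyshev nodes of $[1,2]$.

Let $z_0$ and $z_1$ be the unit vectors parallel to $\mathbf 1$ and $D_1^{-1/2}\mathbf 1$. Let $\hat t$ be a multiple of $(z_0,z_1)$ such that $b:=\hat t^TD\hat t=\delta(1+\delta)$. Define

$$
F=\{v-b^{-1}(\hat t^TDv)\,\hat t:\ v\in\mathbb R^{p-1}\oplus0\},
$$

and let $W$ be its $D$-orthogonal complement, which contains $\hat t$.

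The space $F$ is within $O(\delta)$ of the first block. For $w\in W$, the first block of $w$ equals that of $b^{-1}(w^TD\hat t)\hat t$, so it is bounded by a constant times the second block. We can therefore define an inner product by declaring $F\perp W$ and using the forms $-D/\delta$ on $F$ and $D$ on $W$. It is uniformly equivalent to the standard one.

Adjoin an orthogonal unit vector $u$. With respect to the new inner product, define $A$ and $K$ by

$$
(cu+v,(A-\theta I)(cu+v))=v^TDv-2c\,\hat t^TDv,\qquad (cu+v,K(cu+v))=c^2+v^Tv .
$$

The eigenvalues of $A-\theta I$ are $-\delta$, with multiplicity $p$, together with $1$ and $1+\delta$. Moreover $C=D$ up to scaling, and $\hat t$ solves (1). With $\tau=\lambda_1-1$, it follows that $\kappa\asymp1$, $\sigma\asymp\delta$ and $\chi_j\asymp1$ for $j<p$.

The measure $x^{-1}d\mu_1$ has equal weights at the Chebyshev nodes. Its orthogonal polynomials are thus Chebyshev polynomials, and $\xi_k\asymp(3+\sqrt8)^{-k}$ for $k<m$. In particular, (14) holds uniformly.

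Put $\ell=\log(1/\sigma)/\log(3+\sqrt8)$. Theorems 3.1 and 4.2 give the following picture.

- A cubic iterate occurs at index $\ell+O(1)$.
- Barring breakdown, the $j$th negative pivot has index $(j+\frac12)\ell+O(1)$.
- At the first nonpositive pivot, $f_k\gtrsim\sqrt\sigma$.

### 6.2. The emergency exit can lose the step

Hypothesis (14) cannot be dropped from Theorem 5.1. Let $\tau=0$ and

$$
A=\operatorname{diag}(1,1,2,3),\qquad K=I+\tfrac12(e_2e_3^T+e_3e_2^T),
$$

$$
u=\cos\varphi\,e_1+\sin\varphi\,(\cos\psi\,e_3+\sin\psi\,e_4),\qquad 0\le\psi\le\pi/4 .
$$

The limits in the proof of Proposition 3.2 are uniform in $\psi$, so $\omega\asymp\sigma$. Take $\varphi>0$ small. Then $\alpha_0>0$ and $\rho_1\ge\delta\omega^2>0$ for all $\psi$.

At $\psi=0$, the vector $e_4$ is an eigenvector of $B$ and $M$ orthogonal to $r$. Hence $\xi_1=0$, so $B$ is indefinite on $\mathcal K_2$ and $\alpha_1<0$.

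At $\psi=\pi/4$, the limiting pencil as $\varphi\to0$ has the positive eigenvalues $4/3$ and $2$ (before scaling), and both are excited. Hence $\xi_1\gtrsim1$ and $\alpha_1>0$.

Let $\psi_0$ be the largest zero of $\alpha_1$. At $\psi_0$, Theorem 3.1(a) gives $\xi_1\lesssim\sigma^{3/2}$. Lemma 4.1, Theorem 4.2(a) and (2) then give

$$f_1\lesssim\sigma,\qquad \|g_1\|/\|g_0\|\asymp\sigma,\qquad r_1/r_0\lesssim\sigma .$$

For fixed $a<1$ and small $\varphi$, test 2 therefore does not stop at $k=1$. The same holds for $\psi$ near $\psi_0$.

Now let $\psi\downarrow\psi_0$. Then $\alpha_1\downarrow0$, so $t_2$ grows without bound along $d_1$. It follows that $\|g_2\|\to\infty$ and $\theta_2\to\theta$. Test 2 is thus skipped at $k=2$, and $\alpha_2<0$ by Sylvester's law.

With a sufficiently small outer tolerance, JDCG returns $t_2$, and $(\theta_2-\lambda_1)/(\theta-\lambda_1)$ is as close to one as we please. This happens arbitrarily near the eigenspace, for fixed $A$ and $K$, although $t_1$ was already cubically accurate. Reference [1] suggests discarding such a step and repeating it with the shift $\tau$. By Theorem 5.2, Algorithm 5.1 returns a cubically accurate iterate from the same run.
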